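# The Sample Complexity of Sliced Multi-Marginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced multi-marginal Wasserstein distance $\mathcal{SMW}$ of Cohen et al. measures the spread of $P$ probability measures on $\mathbb R^d$. They showed that its square can be estimated from $N$ samples per measure at the two-sample rate $\rho(N)$ of the real line, whatever $d$ and $P$. For two measures this rate is now known to be optimal. We show that it is not optimal for many measures, and we find the rate that is.

We prove that (i) a correction of the plug-in estimator replaces $\rho(N)$ by $\rho(N\min\{N,\log P\})$, up to a term that decays polynomially in $NP$; (ii) for equal weights and bounded moments of order $q>2$, $q\ne4$, the minimax error is of order
$$\frac1N\Big(1+\frac N{\log P}\Big)^{\max\{1/2,\;2/q\}},$$
with a dimension-free upper bound; and (iii) for $q>4$, the minimax error has an explicit expression that is sharp simultaneously in $N$, $P$, $d$ and the barycentric weights. The minimax error for $\mathcal{SMW}$ itself is the square root of these rates.

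## 1 Introduction

Multi-marginal transport with the barycentric cost assigns one number to a family of probability measures: their variance in Wasserstein space [1, 8]. Cohen, Terenin, Pitcan, Amos, Deisenroth and Sesh Kumar [6] made this idea tractable by solving the problem on the line and averaging over projections. They proposed the resulting distance, $\mathcal{SMW}$, as a regularizer that ties together many learning tasks. Their statistical guarantee [6, Proposition 5] applies a two-sample bound [13] to each pair of measures. It is free of the dimension, but it does not improve as measures are added.

The two-sample problem has since been largely settled. Following Manole et al. [12], Tran [16] found the minimax rates for the squared sliced Wasserstein distance under a moment condition of order $q$. They are $N^{-1/2}$ for $q>4$ and $N^{2/q-1}$ for $2<q<4$, and the plug-in estimator attains both. Combined with [6], this gives the same upper bounds for every $P$. These are the best bounds for $\mathcal{SMW}$ that we know of.

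Other work suggests that many small samples hold more information than a plug-in estimator extracts. The distribution of the biases of $P$ coins, each tossed $N$ times, can be learned with error $1/N+1/\sqrt{N\log P}$ over a wide range of $N$ and $P$ [15, 17]. The barycenter of sampled random measures on the line is studied in [3, 14], and [14] also proposes an estimator of their Fréchet variance. A recent preprint [20] treats minimax rates for barycenters and quantile covariance kernels. We have not compared its proofs with ours, and we claim no priority for using L-moments in this sampling model. Lower bounds for recovering a whole distribution or kernel do not apply to a single number such as $\mathcal{SMW}$, which could be easier to estimate.

In this paper we determine the sample complexity of $\mathcal{SMW}$. The plug-in estimator is unbiased for the cost of a suboptimal coupling with polynomial density. We replace this coupling by a better polynomial coupling, whose degree grows with the number of measures. This is optimal when $q>4$. For heavier tails we use a separate coupling at each level of the tail. For equal weights, the gain over the plug-in estimator is then $(\log P)^{2/q}$, until the error reaches a floor of $1/N$. This is more than would be gained by multiplying the sample size by $\log P$.

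We also prove matching lower bounds, for both $\mathcal{SMW}^2$ and $\mathcal{SMW}$. The general strategy, polynomial approximation for upper bounds and moment matching for lower bounds, comes from work on nonsmooth functionals [5, 10, 11, 19].

## 2 Background

Let $\mu_1,\dots,\mu_P$, with $P\ge2$, be probability measures on $\mathbb R^d$ with finite second moments. Order the weights so that $\beta_1\ge\dots\ge\beta_P>0$, with $\sum_p\beta_p=1$, and put
$$w_p=\beta_p(1-\beta_p).$$
The sequence $w$ is nonincreasing, since $w_i-w_j=(\beta_i-\beta_j)(1-\beta_i-\beta_j)$.

Let $\Theta$ be the uniform probability measure on the unit sphere. Write $\mu_p^\theta$ for the image of $\mu_p$ under $x\mapsto\langle x,\theta\rangle$, and $F_p$, $Q_p$ for its distribution and quantile functions. We suppress their dependence on $\theta$. By [6, Propositions 1 and 3], $V=\mathcal{SMW}^2(\mu_1,\dots,\mu_P)$ satisfies
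$$V=\int\sum_{i<j}\beta_i\beta_j\|Q_i-Q_j\|^2\,d\Theta=\int\Big(\sum_pw_p\|Q_p\|^2-2\sum_{i<j}\beta_i\beta_j\langle Q_i,Q_j\rangle\Big)d\Theta,\tag{1}$$
with norms and inner products in $L^2(0,1)$.

**Sampling.** We observe $N$ points from each $\mu_p$, all independent. Let $Y_p\in\mathbb R^N$ be the $p$-th sample, projected on $\theta$ and sorted. We give $\mathbb R^N$ the inner product $\langle y,y'\rangle=N^{-1}\sum_ny_ny'_n$. All our estimators have the form
$$T[G]=\int\Big(\sum_pw_p\|Y_p\|^2-2\sum_{i<j}\beta_i\beta_jG_{ij}\Big)d\Theta,\tag{2}$$
where $G_{ij}$ is a function of $Y_i$ and $Y_j$. The plug-in estimator $\widehat V$ corresponds to $G_{ij}=\langle Y_i,Y_j\rangle$.

**The known bound.** For a measure $\nu$ on $\mathbb R$, let $v_n(\nu)=\frac12\mathbb E\,\mathcal W^2(\hat\nu_n,\hat\nu_n')$. Here $\mathcal W$ is the quadratic Wasserstein distance, and $\hat\nu_n,\hat\nu_n'$ are independent empirical measures of size $n$. Define
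$$\rho(n)=\max_p\int v_n(\mu_p^\theta)\,d\Theta,\qquad \sigma_q^q=\max_p\iint|\langle x,\theta\rangle|^q\,d\mu_p\,d\Theta .$$
The proof of [6, Proposition 5] gives $\mathbb E|\widehat V-V|\le\frac12\rho_0(N)$ whenever $\rho_0(n)$ bounds the mean absolute error of the two-sample plug-in estimator of $\mathcal W^2$ on the line. Applying this hypothesis to two equal measures gives $\rho\le\rho_0/2$. Our bounds in terms of $\rho$ therefore also hold with $\rho_0$.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and
$$L_p=\min\{N,\lceil\log(ep)\rceil\},\qquad \kappa=\max\{1/2,2/q\}.$$
The positive constants $c,C$ are absolute, and $c_q,C_q$ depend only on $q$. They may change from line to line. For a random variable $Z$, we put $\|Z\|_{L^r}=(\mathbb E|Z|^r)^{1/r}$.

## 3 Estimating Sliced Multi-Marginal Transport

In (1), the terms $\|Q_p\|^2$ are second moments and have unbiased estimators. The difficulty lies in $\langle Q_i,Q_j\rangle=\mathbb E\,Q_i(U)Q_j(U)$, where both quantile functions receive the same uniform variable $U$. We look for a pair of uniform variables $(U,U')$, as close to each other as possible, for which $\mathbb E\,Q_i(U)Q_j(U')$ has an unbiased estimator. All proofs are in Appendix A.

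### 3.1 One-dimensional Polynomial Couplings

Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $(0,1)$. We first record classical facts. They amount to the unbiasedness of sample L-moments [9] and the spectrum of the Bernstein–Durrmeyer operator [7].

**Proposition 1.** *Let $\lambda_{n,k}=\prod_{j=1}^k\frac{n-j}{n+j}$, which vanishes for $k\ge n$. There is an orthonormal basis $h_0,\dots,h_{n-1}$ of $\mathbb R^n$ with the following property. If $\nu$ has quantile function $\sum_kc_k\ell_k\in L^2(0,1)$, and $Y$ is a sorted sample of size $n$ from $\nu$, then*
$$\mathbb E\langle Y,h_k\rangle=\sqrt{\lambda_{n,k}}\,c_k,\qquad v_n(\nu)=\mathbb E\|Y-\mathbb EY\|^2=\sum_{k\ge0}(1-\lambda_{n,k})c_k^2 .\tag{3}$$

The mean of $\langle Y_i,Y_j\rangle$ corresponds to the pair $(U,U')$ formed by order statistics of a common random rank in two independent uniform samples. This is the Bernstein coupling [2]. Its density has degree $N-1$ in each variable, yet $|U-U'|$ is typically of order $N^{-1/2}$. A Jackson kernel uses the degree more efficiently.

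**Proposition 2.** *For every real $K>0$ there is a pair $(U,U')$ of uniform variables with joint density $\sum_k\gamma_{K,k}\ell_k(u)\ell_k(u')$, where*
$$\gamma_{K,k}=0\ \text{ for }k>K,\qquad|\gamma_{K,k}|\le1,\qquad1-\gamma_{K,k}\le C\,(1\wedge k^2/K^2).\tag{4}$$
*Its distribution function is a polynomial $\Gamma_K(a,b)=\sum_{1\le r,s\le K+1}g_{rs}a^rb^s$ with $\sum|g_{rs}|\le e^{5K}$. For $a,b\in[0,1]$,*
$$0\le a\wedge b-\Gamma_K(a,b)\le\frac CK\sqrt{\min\{a(1-a),\,b(1-b)\}}.\tag{5}$$

By (3), the cost of this coupling has an unbiased estimator when $K\le N/2$. The price is a factor of at most $e^{3K^2/N}$ in the noise, which averaging over many measures can absorb.

### 3.2 Sample Complexity of the Sliced Distance

**A corrected estimator.** Put $K_i=\frac14\sqrt{NL_i}$. Define an operator $M_i$ on $\mathbb R^N$ and statistics $G_{ij}$ by
$$M_ih_k=\frac{\gamma_{K_i,k}}{\lambda_{N,k}}\,h_k,\qquad G_{ij}=\langle Y_i,M_iY_j\rangle\quad(i<j).\tag{6}$$
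The degree used for a pair is thus set by the rank of its heavier member.

**Proposition 3.** *The estimator $T=T[G]$ defined by (6) satisfies, for every $q\in[2,4]$,*
$$\mathbb E|T-V|\le C\sum_pw_p\,\rho(NL_p)+20\,\sigma_q^2N^{2/q-1}\|w\|_{\ell^{q/2}} .$$
*For equal weights, this is at most $C\rho(NL_P)+20\,\sigma_q^2(NP)^{2/q-1}$.*

Proposition 3 holds for each family of measures separately, and $T$ depends only on the data and the weights. Once the $h_k$ and the multipliers are tabulated, one direction costs $O(PN\sqrt{NL_P})$ operations, using partial sums over $j$. The cost therefore remains linear in $P$ up to a logarithmic factor.

**Heavy tails.** Let $\mathcal M_q(R)$ be the set of probability measures on $\mathbb R^d$ with $\int|x|^q\,d\mu\le R^q$. For $2<q<4$ and equal weights, Proposition 3 gives the rate $(NL_P)^{2/q-1}$ on this class. One can do better. Take $R=1$. The mass beyond level $z$ is at most $z^{-q}$, so at that level $a\wedge b$ needs to be approximated only on $[0,z^{-q}]^2$.

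For a pair $i<j$, put $L=L_i$, $H=(2N/L)^{1/q}$ and $\tau(x)=\operatorname{sign}(x)(|x|-H)_+$. For $z\ge H$, define
$$K(z)=\frac{L}{100\,(1+q\log(z/H))},\qquad g_z(a,b)=\begin{cases}z^{-q}\,\Gamma_{K(z)}(z^qa,z^qb)&\text{if }K(z)\ge1,\\0&\text{otherwise.}\end{cases}$$
The polynomial $g_z$ has degree at most $2K(z)\le L/2$ in each variable. Obtain $\hat g_z(n,n')$ from it by replacing each monomial $a^rb^s$ with $\binom nr\binom{n'}s\big/\big(\binom Nr\binom Ns\big)$. Let $n_p^\pm(x)$ count the entries of $\pm Y_p$ that exceed $x$. With $\tau$ acting entrywise, set
$$G^*_{ij}=\langle Y_i,M_iY_j\rangle-\langle\tau Y_i,M_i\,\tau Y_j\rangle+\sum_\pm\int_H^\infty\!\!\int_H^\infty\hat g_{x\wedge y}\big(n_i^\pm(x),n_j^\pm(y)\big)\,dx\,dy.\tag{7}$$
For general $R$, we divide the data by $R$ and multiply the result by $R^2$.

**Proposition 4.** *If $2<q<4$ and $\mu_1,\dots,\mu_P\in\mathcal M_q(R)$, then*
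$$\mathbb E\big|T[G^*]-V\big|\le C_q\frac{R^2}N\sum_pw_p\Big(\frac N{L_p}\Big)^{2/q}.$$

For equal weights this improves on the bound from Proposition 3 by the factor $L_P^{4/q-1}$.

**Lower bounds.** For $t=1,2$, define the minimax risk
$$\mathfrak R_t=\inf_S\ \sup_{\mu_1,\dots,\mu_P\in\mathcal M_q(R)}\mathbb E\big|S-\mathcal{SMW}^t(\mu_1,\dots,\mu_P)\big|,$$
where $S$ ranges over all estimators. Since $|\sqrt{S_+}-\sqrt V|\le\sqrt{|S-V|}$, we have $\mathfrak R_1^2\le\mathfrak R_2$. It suffices to bound $\mathfrak R_1$ from below.

**Proposition 5.** *For every $q>2$, $1\le P_0\le P$ and $\alpha\in[L_{P_0}/N,1]$,*
$$\mathfrak R_1^2\ge c\,\frac{R^2}d\,\alpha^{1/2-2/q}\sum_{p\le P_0}\frac{w_p}{\sqrt{NL_p}} .$$
*The bound holds even if all the measures are supported on the two points $0$ and $R\alpha^{-1/q}e_1$.*

The best choice of $\alpha$ moves from one end of its range to the other at $q=4$. Combining the three propositions gives our main result.

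**Theorem 6.** *Let $q>2$ with $q\ne4$, and let $d,N\ge1$ and $P\ge2$.*

*(a) For equal weights, with $\psi=\frac1N\big(1+\frac N{\log P}\big)^\kappa$,*
$$c_q\frac{R^2}d\,\psi\le\mathfrak R_1^2\le\mathfrak R_2\le C_qR^2\psi .$$

*(b) For $q>4$ and arbitrary weights,*
$$c\,\frac{R^2}d\sum_p\frac{w_p}{\sqrt{NL_p}}\le\mathfrak R_1^2\le\mathfrak R_2\le C_q\frac{R^2}d\sum_p\frac{w_p}{\sqrt{NL_p}} .$$
*The same holds, with absolute constants, for measures supported in the ball of radius $R$.*

*(c) For $2<q<4$ and arbitrary weights,*
$$c\,\frac{R^2}{dN}\max_{P_0\le P}\Big(\frac N{L_{P_0}}\Big)^{2/q}\sum_{p\le P_0}w_p\le\mathfrak R_1^2\le\mathfrak R_2\le C_q\frac{R^2}N\sum_pw_p\Big(\frac N{L_p}\Big)^{2/q}.$$

*(d) For arbitrary weights, the worst-case error of the plug-in estimator $\widehat V$ is at least $c\,R^2d^{-1}N^{\kappa-1}\sum_pw_p$.*

Part (a) identifies both the best dimension-free bound and the minimax rate in every fixed dimension. It needs no relation between $N$ and $P$, and at $P=2$ it recovers the rates of [16]. By (d), the plug-in estimator with equal weights misses this rate by a factor of order $\min\{N,\log P\}^\kappa$.

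**Finitely many projections.** The dimension-free upper bounds hold for each direction separately, and the integrand in (1) lies in $[0,R^2]$. Replacing $\Theta$ by $J$ independent random directions therefore adds at most $R^2/\sqrt J$ to those bounds.

## 4 Consequences for Multi-Task Learning

In the applications of [6], each measure represents a task. Take equal weights and $R=1$, and fix $d$ and $q$. By Theorem 6(a), the number of samples per task that is necessary and sufficient to estimate $\mathcal{SMW}^2$ within a small error $\varepsilon$ has order
$$\frac1\varepsilon+\big(\varepsilon\,(\log P)^\kappa\big)^{-1/(1-\kappa)} .$$
For bounded data this is $\varepsilon^{-1}+\varepsilon^{-2}/\log P$, while the plug-in estimator needs $\varepsilon^{-2}$. With three moments it is $\varepsilon^{-1}+\varepsilon^{-3}/\log^2P$, against $\varepsilon^{-3}$. No number of tasks removes the first term. In particular, for fixed $N$ no estimator is uniformly consistent as $P\to\infty$.

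Theorem 6(b) also describes unequal weights, such as the Boltzmann weights suggested in [6]. Since $\sum_pw_p\le2w_1/\beta_1$, the term $p=1$ dominates whenever $\beta_1$ stays bounded away from zero. A single dominant task thus removes the gain from all the others.

## 5 Conclusion

We have found how the sample complexity of sliced multi-marginal transport depends on the number of marginals. The pairwise bound is tight for the plug-in estimator, but polynomial couplings give a smaller error, and we have shown that this error is optimal.

Some questions remain. We have not treated the critical order $q=4$. For $q<4$, our bounds differ by a factor of order $d$, and the estimator uses $q$ and $R$. For unequal weights in that range they may differ by a further factor of order $\log(2L_P)$, as one sees by grouping the indices in Theorem 6(c) according to the dyadic size of $L_p$. We have not optimized constants or tested the estimators numerically.

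## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.

[2] R. Baker. An order-statistics-based method for constructing multivariate distributions with fixed marginals. *J. Multivariate Anal.* 99, 2008.

[3] J. Bigot, R. Gouet, T. Klein and A. López. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12, 2018.

[4] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261, 2019.

[5] T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[6] S. Cohen, A. Terenin, Y. Pitcan, B. Amos, M. P. Deisenroth and K. S. Sesh Kumar. Sliced multi-marginal optimal transport. arXiv:2102.07115, 2021.

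[7] M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31, 1981.

[8] W. Gangbo and A. Święch. Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* 51, 1998.

[9] J. R. M. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52, 1990.

[10] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2015.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] T. Manole, S. Balakrishnan and L. Wasserman. Minimax confidence intervals for the sliced Wasserstein distance. *Electron. J. Stat.* 16, 2022.

[13] K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour and U. Şimşekli. Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.

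[14] J. Peng, F. Stijven, L. Wang and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

[15] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[16] B. T. Tran. Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740, 2026.

[17] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[19] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.

[20] Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

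## A Proofs

We use three standard facts.

* *Hoeffding's identity.* For square-integrable $X,X'$,
$$\operatorname{Cov}(X,X')=\iint\big[\Pr(X\le x,X'\le y)-\Pr(X\le x)\Pr(X'\le y)\big]\,dx\,dy.$$
* *The Efron–Stein inequality.* If $f$ is a function of independent variables and $f_p$ does not depend on the $p$-th one, then $\operatorname{Var}f\le\sum_p\mathbb E(f-f_p)^2$.
* *The von Bahr–Esseen inequality* [18]. For martingale differences $D_k$ and $1\le r\le2$, $\mathbb E|\sum_kD_k|^r\le2\sum_k\mathbb E|D_k|^r$.

### A.1 Order Statistics and Polynomial Couplings

**Proof of Proposition 1.** If $Q$ is the quantile function of $\nu$, then $\mathbb EY=BQ$, where
$$(BQ)_i=n\binom{n-1}{i-1}\int_0^1Q(u)\,u^{i-1}(1-u)^{n-i}\,du .$$
The kernel has degree $n-1$, so $B\ell_k=0$ for $k\ge n$.

Let $k<n$. The operator $B$ sends $u^k$ to the vector $i\mapsto\frac{i(i+1)\cdots(i+k-1)}{(n+1)\cdots(n+k)}$. By the formula for binomial factorial moments, $B^*$ sends $i\mapsto(i-1)\cdots(i-k)$ to $(n-1)\cdots(n-k)u^k$. Hence $B^*Bu^k$ equals $\lambda_{n,k}u^k$ plus terms of lower degree. Since $B^*B$ is self-adjoint, $B^*B\ell_k=\lambda_{n,k}\ell_k$.

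The vectors $h_k=B\ell_k/\sqrt{\lambda_{n,k}}$ are therefore orthonormal, and they satisfy the first identity in (3). For the second, let $Y'$ be an independent copy of $Y$. Then
$$v_n(\nu)=\tfrac12\mathbb E\|Y-Y'\|^2=\mathbb E\|Y-\mathbb EY\|^2=\|Q\|^2-\|BQ\|^2.\qquad\blacksquare$$

We need two estimates on the eigenvalues:
$$\tfrac12(1\wedge k^2/n)\le1-\lambda_{n,k}\le2(1\wedge k^2/n),\qquad\lambda_{n,k}^{-1}\le e^{3k^2/n}\ \text{ if }k\le n/2.\tag{8}$$
They follow from $1-2x\le\frac{1-x}{1+x}\le e^{-2x}$ on $[0,1]$ and $\frac{1+x}{1-x}\le e^{3x}$ on $[0,\frac12]$. By (3) and (8),
$$\rho(n)\le4\,(n'/n)\,\rho(n')\qquad(n\le n').\tag{9}$$

**Lemma 7.** *Let $(U,U')$ be an exchangeable pair of uniform variables, and put $\Delta(a,b)=a\wedge b-\Pr(U\le a,U'\le b)$. Then $0\le\Delta(a,b)\le\Delta(a,a)\wedge\Delta(b,b)$. If $Q,\tilde Q\in L^2$ are quantile functions with distribution functions $F,\tilde F$, then*
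$$\langle Q,\tilde Q\rangle-\mathbb E\,Q(U)\tilde Q(U')=\iint\Delta\big(F(x),\tilde F(y)\big)\,dx\,dy.\tag{10}$$

*Proof.* The function $\Delta$ is symmetric. For $a\le b$ it equals $\Pr(U\le a,U'>b)$, which increases with $a$ and decreases with $b$. This gives the first claim. For (10), apply Hoeffding's identity to $(Q(U),\tilde Q(U))$ and to $(Q(U),\tilde Q(U'))$, and subtract. ∎

Let $\nu_a=a\delta_{-1}+(1-a)\delta_0$, and let $N_1,N_2$ be independent $\mathrm{Bin}(n,a)$ variables. Then
$$v_n(\nu_a)=\frac{\mathbb E|N_1-N_2|}{2n}\le\min\Big\{a(1-a),\sqrt{a(1-a)/n}\Big\}.\tag{11}$$

**Proof of Proposition 2.** Let $m=1+\lfloor K/3\rfloor$, and define
$$f(\cos\phi)=\Big(\frac{\sin(m\phi/2)}{\sin(\phi/2)}\Big)^6 .$$
Then $f$ is a polynomial of degree $3(m-1)\le K$, nonnegative on $[-1,1]$. Let $(Z,Z')$ have density proportional to $f(Z\cdot Z')$ on the product of two unit spheres of $\mathbb R^3$. Both $Z$ and $Z'$ are uniform. Hence $U=(1+Z_3)/2$ and $U'=(1+Z_3')/2$ are uniform on $(0,1)$.

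The ratio of sines is at least $2m/\pi$ on $(0,1/m]$, and its modulus is at most $m\wedge(\pi/\phi)$ on $(0,\pi]$. Therefore
$$\mathbb E(1-Z\cdot Z')\le Cm^{-4}\int_0^\pi\big(m\wedge(\pi/\phi)\big)^6\phi^3\,d\phi\le Cm^{-2}\le CK^{-2}.$$

Let $\mathcal L_k$ be the Legendre polynomial on $[-1,1]$ with $\mathcal L_k(1)=1$, and put $\gamma_{K,k}=\mathbb E\mathcal L_k(Z\cdot Z')$. By orthogonality, this vanishes for $k>K$. The rest of (4) follows from $|\mathcal L_k|\le1$ and $|\mathcal L_k'|\le k^2$. The Funk–Hecke formula gives $\mathbb E[\mathcal L_k(Z_3')\mid Z]=\gamma_{K,k}\mathcal L_k(Z_3)$. Thus $\mathbb E\,\ell_j(U)\ell_k(U')=\gamma_{K,k}\mathbf 1_{j=k}$. Moments determine a measure on the square, so $(U,U')$ has the stated density.

With $I_k(a)=\int_0^a\ell_k$, we have $\Gamma_K(a,b)=\sum_{k\le K}\gamma_{K,k}I_k(a)I_k(b)$. The coefficients of $\ell_k$ alternate in sign, so their absolute values sum to $\sqrt{2k+1}\,\mathcal L_k(3)\le\sqrt{2k+1}\,6^k$. Hence $\sum|g_{rs}|\le\sum_{k\le K}(2k+1)36^k\le144^K\le e^{5K}$.

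By Lemma 7, it suffices to prove (5) for $a=b$. If $K<1$, use $\Delta(a,a)\le a\wedge(1-a)$. Otherwise take $n=\lceil K^2\rceil$. By (4), (8), (3) and (11),
$$\Delta(a,a)=\sum_k(1-\gamma_{K,k})I_k(a)^2\le C\sum_k(1-\lambda_{n,k})I_k(a)^2=Cv_n(\nu_a)\le\frac CK\sqrt{a(1-a)}.\qquad\blacksquare$$

The next bound is standard; see [4, 16]. We include its short proof.

**Lemma 8.** *For $q>2$ with $q\ne4$, $\rho(n)\le C_q\sigma_q^2n^{\kappa-1}$.*

*Proof.* Apply Lemma 7 to the Bernstein coupling of order $n$, with $Q=\tilde Q$ the quantile function of $\nu$. The left side of (10) is $v_n(\nu)$, and in particular $\Delta(a,a)=v_n(\nu_a)$. Bound the integrand by its diagonal value at whichever of $x,y$ is larger in modulus. With $S(y)=\nu(|x|\ge y)$, (11) gives
$$v_n(\nu)\le8\int_0^\infty y\,\min\big\{S(y),\sqrt{S(y)/n}\big\}\,dy .$$
The integrand is concave and increasing in $S(y)$. After averaging over $\theta$, we may therefore replace $S(y)$ by $1\wedge(\sigma_q/y)^q$. For $q>4$, use the second entry of the minimum throughout. For $q<4$, use it up to $y=\sigma_qn^{1/q}$, and use the first entry beyond. ∎

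### A.2 Fluctuations

**Lemma 9.** *For $q\in[2,4]$, $\mathbb E|\widehat V-\mathbb E\widehat V|\le20\,\sigma_q^2N^{2/q-1}\|w\|_{\ell^{q/2}}$.*

*Proof.* Fix $\theta$. Replace one point of the $p$-th sample, with projection $x$, by an independent copy with projection $x'$. Let $Y_p'$ be the new sorted vector, and put $\bar Y=\sum_{j\ne p}\beta_jY_j$. The integrand of $\widehat V$ changes by
$$D_\theta=\frac{w_p}N(x'^2-x^2)-2\beta_p\langle Y_p'-Y_p,\bar Y\rangle .$$

To bound the moments of $D_\theta$, represent the projected points as images under $Q_p$ of independent uniform variables. Let $I$ be the rank of the removed uniform variable in the old sample, and $I'$ the rank of its replacement in the new sample. Each of $I,I'$ is uniform on $\{1,\dots,N\}$ and independent of the other samples.

The entries of $Y_p'-Y_p$ have a common sign, sum to $x'-x$, and vanish at indices not between $I$ and $I'$. Since $\bar Y$ is nondecreasing,
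$$|\langle Y_p'-Y_p,\bar Y\rangle|\le N^{-1}|x'-x|\,\big(|\bar Y_I|+|\bar Y_{I'}|\big).$$

Now take norms over both the sample and $\theta$, and put $r=q/2$. For $j\ne p$, the $I$-th entry of $Y_j$ has law $\mu_j^\theta$. By Minkowski's inequality, $\bar Y_I$ has $L^q$ norm at most $(1-\beta_p)\sigma_q$, and so does $\bar Y_{I'}$. Hölder's inequality then gives $\|D_\theta\|_{L^r}\le10w_p\sigma_q^2/N$.

Reveal the $NP$ points one at a time. By Jensen's inequality, each martingale difference of $\widehat V$ coming from the $p$-th sample obeys the same bound. The von Bahr–Esseen inequality gives
$$\|\widehat V-\mathbb E\widehat V\|_{L^r}\le\Big(2N\sum_p(10w_p\sigma_q^2/N)^r\Big)^{1/r},$$
which implies the claim. ∎

Put $\Lambda=\sum_pw_p/L_p$. The terms of this sum are nonincreasing, so $w_p\le\Lambda L_p/p\le\Lambda(2+\log p)/p$. Consequently,
$$\Big(\sum_pw_p^2\,p^{1/2}\Big)^{1/2}\le C\Lambda,\qquad\|w\|_{\ell^{q/2}}\le C_q\Lambda\quad(q>2).\tag{12}$$

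**Lemma 10.** *Suppose that, for all $i<j$,*
$$\int\big|\langle Q_i,Q_j\rangle-\mathbb EG_{ij}\big|\,d\Theta\le b_i,\qquad\int\big\|G_{ij}-\langle Y_i,Y_j\rangle\big\|_{L^2}\,d\Theta\le i^{1/4}s .$$
*Then, for $q\in[2,4]$,*
$$\mathbb E|T[G]-V|\le2\sum_pw_pb_p+Cs\Lambda+20\,\sigma_q^2N^{2/q-1}\|w\|_{\ell^{q/2}} .$$

*Proof.* Since $\mathbb E\|Y_p\|^2=\|Q_p\|^2$, the bias is at most $2\sum_{i<j}\beta_i\beta_jb_i\le2\sum_iw_ib_i$ in absolute value.

Write $T[G]=\widehat V-2W$, where
$$W=\sum_{i<j}\beta_i\beta_j\int\big(G_{ij}-\langle Y_i,Y_j\rangle\big)\,d\Theta .$$
Every pair containing $p$ has smaller index at most $p$. The terms of $W$ that involve the $p$-th sample therefore have total $L^2$ norm at most $w_pp^{1/4}s$. The Efron–Stein inequality and (12) give $\operatorname{Var}W\le Cs^2\Lambda^2$. Lemma 9 bounds the fluctuation of $\widehat V$. ∎

### A.3 Upper Bounds

Neither this subsection nor Lemmas 8–10 uses any property of the probability measure $\Theta$. In particular, the bounds also hold for a single direction.

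**Proof of Proposition 3.** Fix $i<j$ and $\theta$. Write $\gamma_k=\gamma_{K_i,k}$, $\lambda_k=\lambda_{N,k}$ and $c_{pk}=\langle Q_p,\ell_k\rangle$. We have $\sqrt N/4\le K_i\le N/4$.

*Bias.* By independence and (3),
$$\mathbb EG_{ij}=\sum_k\gamma_kc_{ik}c_{jk}=\mathbb E\,Q_i(U)Q_j(U'),\tag{13}$$
where $(U,U')$ is the pair of Proposition 2 with $K=K_i$. By (4) and (8), $1-\gamma_k\le C(1-\lambda_{NL_i,k})$. Hence
$$|\langle Q_i,Q_j\rangle-\mathbb EG_{ij}|\le\tfrac12\sum_k(1-\gamma_k)(c_{ik}^2+c_{jk}^2)\le C\big(v_{NL_i}(\mu_i^\theta)+v_{NL_i}(\mu_j^\theta)\big).$$
We may thus take $b_i=C\rho(NL_i)$ in Lemma 10.

*Noise.* For $k\le K_i$, (8) gives $\lambda_k^{-1}\le e^{3L_i/16}$. In particular,
$$\|M_i\|_{\rm op}\le e^{3L_i/16},\qquad L_i\,e^{3L_i/16}\le C\,i^{1/4}.\tag{14}$$
Since $K_i^2\ge N/16$, we also have $1-\gamma_k\le C(1-\lambda_k)$ for all $k$. It follows that
$$|\gamma_k/\lambda_k-1|\le C\,i^{1/4}(1-\lambda_k)\qquad(0\le k<N).$$
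Indeed, for $k\le K_i$ use $|\gamma_k-\lambda_k|\le(1-\gamma_k)+(1-\lambda_k)$. For $k>K_i$ the left side equals $1=1-\gamma_k$.

Put $\mathcal E(y)=\sum_{k<N}(1-\lambda_k)\langle y,h_k\rangle^2$. By Cauchy–Schwarz,
$$\langle Y_i,(M_i-\mathrm{Id})Y_j\rangle^2\le C\,i^{1/2}\,\mathcal E(Y_i)\,\mathcal E(Y_j).$$
By (3),
$$\mathbb E\,\mathcal E(Y_p)\le\mathbb E\|Y_p-\mathbb EY_p\|^2+\sum_k(1-\lambda_k)\lambda_kc_{pk}^2\le2v_N(\mu_p^\theta).$$
Since $Y_i$ and $Y_j$ are independent,
$$\int\big\|\langle Y_i,(M_i-\mathrm{Id})Y_j\rangle\big\|_{L^2}\,d\Theta\le C\,i^{1/4}\rho(N).\tag{15}$$
We may thus take $s=C\rho(N)$. By (9), $\rho(N)\Lambda\le4\sum_pw_p\rho(NL_p)$, and Lemma 10 gives the first claim.

*Equal weights.* We have $L_P\le2L_p$ for $p\ge\sqrt P$, and $L_P/L_p\le2+\log P$ for all $p$. Therefore
$$\frac1P\sum_p\frac{L_P}{L_p}\le C.\tag{16}$$
Together with (9) and $w_p\le1/P$, this gives the second claim. ∎

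**Proof of Proposition 4.** Take $R=1$, and fix $i<j$ and $\theta$. Let $S_p^\pm(x)=\mu_p^\theta(\{t:\pm t>x\})$. By Markov's inequality, $S_p^\pm(x)\le x^{-q}$ for $x>0$. Recall that $H^{-q}=L/(2N)\le\frac12$.

*Step 1: the tail statistics.* Let $n\sim\mathrm{Bin}(N,a)$ and $1\le r\le N$, and put $\hat a_r=\binom nr/\binom Nr$. Then $\mathbb E\hat a_r=a^r$. If $A,A'$ are independent uniform $r$-subsets of $\{1,\dots,N\}$, then $\mathbb E\hat a_r^2=\mathbb E\,a^{2r-|A\cap A'|}$. A fixed set of size $k$ lies in $A'$ with probability at most $(r/N)^k$. Summing over the subsets of $A$ gives
$$\mathbb E\hat a_r^2\le\sum_{k=0}^r\binom rk\Big(\frac rN\Big)^ka^{2r-k}=a^r\Big(a+\frac rN\Big)^r .$$

Now let $z\ge H$, $a\le z^{-q}$ and $1\le r\le2K(z)$. Then $a+r/N\le L/N=2H^{-q}$, so
$$\mathbb E(z^{qr}\hat a_r)^2\le z^qa\,\big(2(z/H)^q\big)^{2K(z)}\le z^qa\,e^{L/50}.$$
Consider independent binomial counts $n,n'$ with parameters $a,b\le z^{-q}$. The coefficient bound in Proposition 2 yields
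$$\mathbb E\hat g_z(n,n')=g_z(a,b),\qquad\|\hat g_z(n,n')\|_{L^2}\le e^{5K(z)+L/50}\sqrt{ab}\le e^{3L/16}\sqrt{ab}.\tag{17}$$
For $x,y>H$, this applies with $z=x\wedge y$, $a=S_i^\pm(x)$ and $b=S_j^\pm(y)$.

*Step 2: noise.* By (17), the last term of (7) has $L^2$ norm at most
$$2e^{3L/16}\Big(\int_H^\infty x^{-q/2}dx\Big)^2=C_qe^{3L/16}H^{2-q}.$$
This also justifies exchanging its integrals with the expectation.

Next, $\mathbb E\|\tau Y_p\|^2\le H^{2-q}$. By independence and (14), the middle term of (7) has $L^2$ norm at most $e^{3L/16}H^{2-q}$.

We have $H^{2-q}\le LN^{2/q-1}$ and $\sigma_q\le1$. Combining these bounds with (14), (15) and Lemma 8 gives
$$\int\big\|G^*_{ij}-\langle Y_i,Y_j\rangle\big\|_{L^2}\,d\Theta\le C_q\,i^{1/4}N^{2/q-1}.\tag{18}$$

*Step 3: bias.* Write
$$\tau\circ Q_p=\int_H^\infty\big(\mathbf 1_{\{Q_p>x\}}-\mathbf 1_{\{Q_p<-x\}}\big)\,dx.$$
The two sets are a final and an initial segment of $(0,1)$, with lengths $S_p^+(x)$ and $S_p^-(x)$. Both lengths are at most $\frac12$, so segments of opposite type overlap in a null set. Hence
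$$\langle\tau\circ Q_i,\tau\circ Q_j\rangle=\sum_\pm\int_H^\infty\!\!\int_H^\infty S_i^\pm(x)\wedge S_j^\pm(y)\,dx\,dy .$$

The vector $\tau Y_p$ is a sorted sample from the measure with quantile function $\tau\circ Q_p$. The distribution function of that measure is $F_p(x+H)$ for $x\ge0$ and $F_p(x-H)$ for $x<0$. Apply (13) and (10) to both the original and the transformed measures, with $\Delta(a,b)=a\wedge b-\Gamma_{K_i}(a,b)$. This gives $\langle Q_i,Q_j\rangle-\mathbb EG^*_{ij}=E_1+E_2$, where
$$E_1=\iint_{|x|\wedge|y|\le H}\Delta\big(F_i(x),F_j(y)\big)\,dx\,dy,$$
$$E_2=\sum_\pm\int_H^\infty\!\!\int_H^\infty\Big[S_i^\pm(x)\wedge S_j^\pm(y)-g_{x\wedge y}\big(S_i^\pm(x),S_j^\pm(y)\big)\Big]dx\,dy .$$

By (5), the integrand of $E_1$ lies between $0$ and $CK_i^{-1}\max\{|x|,|y|\}^{-q/2}$. Since $2<q<4$,
$$0\le E_1\le\frac C{K_i}\int_0^\infty(y\wedge H)\,y^{-q/2}dy\le C_q\frac{H^{2-q/2}}{\sqrt{NL}}\le C_q\frac{H^2}N .$$

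For $a,b\in[0,z^{-q}]$, we have
$$0\le a\wedge b-g_z(a,b)\le\frac{C\,z^{-q/2}\sqrt{a\wedge b}}{K(z)} .$$
This follows by rescaling (5) if $K(z)\ge1$, and from $a\wedge b\le z^{-q/2}\sqrt{a\wedge b}$ otherwise. In $E_2$ we have $a\wedge b\le\max\{x,y\}^{-q}$. Therefore
$$0\le E_2\le\frac CL\int_H^\infty z^{-q/2}\Big(1+q\log\frac zH\Big)\int_z^\infty y^{-q/2}\,dy\,dz\le C_q\frac{H^{2-q}}L\le C_q\frac{H^2}N .$$

*Step 4: conclusion.* By Step 3 and (18), Lemma 10 applies with $b_i=C_qN^{-1}(N/L_i)^{2/q}$ and $s=C_qN^{2/q-1}$. By (12), its last two terms are at most $C_qN^{2/q-1}\sum_pw_p/L_p$. Since $L_p^{-1}\le L_p^{-2/q}$, the proposition follows. ∎

### A.4 Lower Bounds

We need priors whose moments match and whose variance is small. The small variance lets us treat $\mathcal{SMW}$ itself as well as its square.

**Lemma 11.** *For every integer $m\ge1$ there are random variables $\zeta^+,\zeta^-$ in $[-1,1]$ with the same first $m$ moments, such that $\mathbb E(\zeta^\pm)^2\le C/m^2$ and $\mathbb E|\zeta^-|-\mathbb E|\zeta^+|\ge c/m$.*

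*Proof.* Let $\mathcal J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(m\phi/2)/\sin(\phi/2))^4$. It is a multiple of the square of the Fejér kernel. Hence $\mathcal J(\phi)=\sum_{|l|\le2m-2}J_le^{\mathrm il\phi}$ with $J_l=J_{-l}\ge0$. The bounds on the ratio of sines used for Proposition 2 give $\mathcal J(0)\ge cm$ and $\int\phi^2\mathcal J\le C/m^2$.

Let $\phi^\pm$ have density $\mathcal J(\phi)(1\pm\cos4m\phi)$, and put $\zeta^\pm=\sin\phi^\pm$. For $0\le k\le m$, the trigonometric polynomial $\mathcal J(\phi)\sin^k\phi$ has degree less than $4m$. So both densities have mass one, and the moments agree. The bound on second moments follows from $|\sin\phi|\le|\phi|$.

Finally, $\int_{-\pi}^\pi|\sin\phi|\cos n\phi\,d\phi$ equals $-4/(n^2-1)$ for even $n$ and $0$ for odd $n$. Thus
$$\mathbb E|\zeta^-|-\mathbb E|\zeta^+|=\sum_{l\text{ even}}\frac{8J_l}{(4m+l)^2-1}\ge\frac8{36m^2}\cdot\frac{\mathcal J(0)+\mathcal J(\pi)}2\ge\frac cm.\qquad\blacksquare$$

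**Proof of Proposition 5.** Let $h=R\alpha^{-1/q}$. For $|\xi_p|\le\alpha/2$, put
$$\mu_p=(1-a_p)\delta_0+a_p\delta_{he_1},\qquad a_p=\alpha/2+\xi_p.$$
These measures lie in $\mathcal M_q(R)$. Since $\int\theta_1^2\,d\Theta=1/d$, formula (1) gives
$$V=\frac{h^2}d\,\Phi(\xi),\qquad\Phi(\xi)=\sum_{i<j}\beta_i\beta_j|\xi_i-\xi_j| .$$
For $p\le P_0$, define
$$\eta_p=\sqrt{\frac\alpha{NL_p}},\qquad t_p=\frac{L_p\eta_p}8\le\frac\alpha8,\qquad\Psi=\sum_{p\le P_0}w_p\eta_p .$$
It suffices to show that every estimator of $\sqrt\Phi$ has worst-case mean absolute error at least $c\sqrt\Psi$.

*Step 1: the priors.* Let $\zeta_p^\pm$ be given by Lemma 11 with $m=2L_p$. For $\epsilon\in[0,1]$, define two product priors as follows. For $p\le P_0$, the coordinate $\xi_p$ equals $t_p\zeta_p^\pm$ with probability $\epsilon$, and $0$ otherwise. For $p>P_0$, it equals $0$.

The difference of means $f(\epsilon)=\mathbb E^-\Phi-\mathbb E^+\Phi$ is a polynomial of degree at most two with $f(0)=0$. Moreover,
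$$f'(0)=\sum_{p\le P_0}w_pt_p\big(\mathbb E|\zeta_p^-|-\mathbb E|\zeta_p^+|\big)\ge c\Psi .$$
Since $f'(0)=4f(\frac12)-f(1)$, we can fix $\epsilon\in\{\frac12,1\}$ such that $g:=|f(\epsilon)|\ge c\Psi$.

Setting $\xi_p$ to zero changes $\Phi$ by at most $w_p|\xi_p|$. Also, $\mathbb E^\pm\xi_p^2\le C\eta_p^2$, and $w_p\eta_p$ is nonincreasing. Using the Efron–Stein inequality for the variance, we get
$$\mathbb E^\pm\Phi\le C\Psi,\qquad\operatorname{Var}^\pm\Phi\le C\sum_{p\le P_0}w_p^2\eta_p^2\le Cw_1\eta_1\Psi.\tag{19}$$

*Step 2: the data do not separate the priors.* Relative to $\xi_p=0$, the $p$-th sample has likelihood ratio $\prod_{n=1}^N(1+\xi_p\chi_n)$. Under the reference law, the $\chi_n$ are independent and centered, with variance $[\frac\alpha2(1-\frac\alpha2)]^{-1}\le4/\alpha$.

Expand the product and average over each prior. Products of the $\chi_n$ over distinct index sets are orthogonal, and the terms of order at most $2L_p$ cancel. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most
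$$\sum_{2L_p<k\le N}\binom Nk\Big(\frac4\alpha\Big)^k4t_p^{2k}\le4\sum_{k>2L_p}\Big(\frac{eL_p}{16k}\Big)^k\le4e^{-4L_p}.$$
If $L_p=N$, the first sum is empty. Otherwise $L_p\ge\log(ep)$. In both cases the two laws of the $p$-th sample are within total variation distance $(ep)^{-2}$. The two laws of the full data are products, so they are within $\sum_p(ep)^{-2}<\frac14$.

*Step 3: two cases.* Let $c_0$ be a small absolute constant. Suppose first that $w_1\eta_1\le c_0\Psi$. By (19) and Chebyshev's inequality, under each prior $\Phi$ lies within $g/3$ of its mean with probability at least $7/8$. The two resulting intervals are at distance $g/3\ge c\Psi$, and their right endpoints are at most $C\Psi$. The corresponding intervals for $\sqrt\Phi$ are therefore at distance at least $c\sqrt\Psi$.

Suppose instead that $w_1\eta_1>c_0\Psi$. Replace the priors by point masses at $\xi=0$ and $\xi=(t_1,0,\dots,0)$. Since $L_1=1$, the two values of $\sqrt\Phi$ are $0$ and $\sqrt{w_1\eta_1/8}\ge c\sqrt\Psi$. The $\chi^2$ divergence between the laws of the data is at most $(1+4t_1^2/\alpha)^N-1\le e^{1/16}-1$. Their total variation distance is thus again less than $\frac14$.

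*Step 4: testing.* In either case we have two priors and two intervals at distance $2s\ge c\sqrt\Psi$. Under each prior, $\sqrt\Phi$ lies in its own interval with probability at least $7/8$.

Suppose an estimator of $\sqrt\Phi$ had mean absolute error at most $s/8$ for every $\xi$. By Markov's inequality, choosing the interval nearer to the estimate would identify the prior with error probability at most $\frac14$ under each. But the total variation bound forces the two error probabilities to sum to at least $\frac34$. This contradiction completes the proof. ∎

### A.5 Minimax Rates

**Proof of Theorem 6.** *(b)* The lower bound is Proposition 5 with $\alpha=1$ and $P_0=P$. Its measures are supported in the ball of radius $R$.

For the upper bound, $\int|\theta_1|^q\,d\Theta\le C_qd^{-q/2}$ gives $\sigma_4^2\le\sigma_q^2\le C_qR^2/d$. Apply Proposition 3 with exponent $4$, bounding its first term by Lemma 8 and its second by (12). Measures supported in the ball belong to $\mathcal M_5(R)$, which gives the last assertion.

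*(c)* The upper bound is Proposition 4. For the lower bound, apply Proposition 5 with $\alpha=L_{P_0}/N$, and use $L_p\le L_{P_0}$ for $p\le P_0$.

*(a)* For equal weights, $\sum_pw_p\ge\frac12$. By (16),
$$\tfrac12L_P^{-\kappa}\le\sum_pw_pL_p^{-\kappa}\le CL_P^{-\kappa}.$$
Also, $N/L_P$ is within absolute constant factors of $1+N/\log P$. The claim follows from (b) when $q>4$, and from (c) with $P_0=P$ when $q<4$.

*(d)* Let every $\mu_p$ equal $(1-a)\delta_0+a\delta_{he_1}$, with $h=Ra^{-1/q}$. Then $V=0$, and
$$\mathbb E\widehat V=\frac{h^2}{2dN}\,\mathbb E|N_1-N_2|\sum_pw_p,$$
where $N_1,N_2$ are independent $\mathrm{Bin}(N,a)$ variables. For $q>4$, take $a=\frac12$, so that $\mathbb E|N_1-N_2|\ge c\sqrt N$. For $q<4$, take $a=1/(2N)$. Then $h^2\ge R^2N^{2/q}$ and $\mathbb E|N_1-N_2|\ge\Pr(N_1=1)\Pr(N_2=0)\ge\frac18$. ∎
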